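# The Cost of One Withdrawal: Tight Bounds for Restoring Proportionality for Solid Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a candidate withdraws from a ranked election, a proportional committee may need several replacements before it is proportional again. We determine how many, up to constant factors, for proportionality for solid coalitions (PSC) with strict rankings, the Hare quota, and $k$ seats. If the committee is chosen to minimize the damage of a single withdrawal, the worst-case number of replacements is $\Theta(\log k/\log\log\log k)$. If the committee is drawn from the best lottery and the withdrawal does not depend on the draw, the worst-case expected number is $\Theta(\log k/\log\log k)$. The upper bounds concern one withdrawal, while the lower bounds also apply to the amortized number of changes of fully-dynamic algorithms. For rank justified representation, we show that $\Theta(k)$ amortized changes are needed, even if candidates only join or only leave. This answers a question of Dong and Peters (2025).

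## 1. Withdrawals from Proportional Committees

Elected members resign, job candidates decline, and comments disappear from participation platforms. Each such event moves voters on to their next choices. These voters can complete many coalitions that were just short of a quota, so filling the vacant seat may not restore proportionality. Can a committee be chosen so that every withdrawal is cheap to repair?

Dong and Peters (2025) began the study of such questions. For PSC, they show that one swap suffices after an arrival, whereas a withdrawal can force $\Omega(\log\log k)$ replacements whichever committee was chosen (their Proposition 3.2). A sharper estimate of the size of their instance gives $\Omega(\log k/\log\log k)$. They give no upper bound for withdrawals. For rank justified representation (rank-JR), they prove an amortized lower bound of $\Omega(\sqrt k)$ and ask whether it is tight (their Open Question 3).

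**Our Results** We settle the cost of a single withdrawal under PSC. In Section 3, we construct instances in which every PSC committee needs $\Omega(\log k/\log\log\log k)$ replacements after some withdrawal. For lotteries, the construction gives $\Omega(\log k/\log\log k)$ expected replacements after a fixed withdrawal. It nests many layers of coalitions, each exactly one voter short of another seat.

In Section 4, we prove that neither bound can be improved: one randomized variant of the single transferable vote (STV) attains both, for any number of voters and candidates. These results are asymptotic, and we have not optimized the constants.

In Section 5, we show that rank-JR can require more than $(k-8)/8$ changes per step on average, over arbitrarily long sequences of arrivals or of withdrawals. This holds even if the sequence is known in advance.

**Further Related Work** Aziz, Guo, and Lederer (2026) and Micha and Kizilkaya (2026) introduce a strengthening of PSC that STV satisfies. It ensures that each coalition is at most one seat short after a withdrawal, whereas we need to bound how many coalitions are short at once. Dong and Peters (2026) show that, on a fixed candidate set, PSC committees are connected by single swaps and rank-JR committees need not be. Oh and Peters (2026) study resignations with approval ballots, and Peters (2024) obtains lotteries over PSC committees by dependent rounding. Our triple logarithm arises from a Chernoff bound around a mean of order $\log k/\log\log k$, as it does in the work of Czumaj and Vöcking (2007) on selfish load balancing.

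## 2. Model and Notation

**Solid Coalitions** An *instance* consists of $n$ voters with strict rankings of a finite candidate set $C$, and a target size $k<|C|$. A *committee* is a set of $k$ candidates. For a vector $x$ and a set $S$, we write $x(S)=\sum_{s\in S}x_s$.

Let $c\in C\cup\{\bot\}$, where $\bot$ means that nobody withdraws. For nonempty $S\subseteq C\setminus\{c\}$, let $N_c(S)$ be the set of voters whose ranking of $C\setminus\{c\}$ has $S$ as a prefix. The *demand* of $S$ is
$$d_c(S)=\min\big(|S|,\ \lfloor |N_c(S)|\,k/n\rfloor\big).$$
A set $W\subseteq C\setminus\{c\}$ satisfies *PSC* (Dummett, 1984) on $C\setminus\{c\}$ if $|W\cap S|\ge d_c(S)$ for all such $S$. Since the prefixes of a ranking are nested,
$$N_c(S)\cap N_c(S')=\emptyset\quad\text{whenever neither of } S,S' \text{ contains the other.}\tag{1}$$

**Repair Costs** For a committee $W$ and $c\in C$, let $\operatorname{rep}(W,c)$ be the minimum of $|W'\setminus W|$ over all PSC committees $W'$ on $C\setminus\{c\}$. We study
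$$\operatorname{Det}(k)=\sup\ \min_W\ \max_{c\in C}\ \operatorname{rep}(W,c),\qquad \operatorname{Rand}(k)=\sup\ \min_{\mathcal D}\ \max_{c\in C}\ \mathbb E_{W\sim\mathcal D}[\operatorname{rep}(W,c)].$$
The suprema range over instances with target size $k$. The minima range over PSC committees on $C$ and over lotteries on such committees, respectively.

**Online Algorithms** We use the terminology of Dong and Peters (2025). In each step, one candidate joins (*incremental*), leaves (*decremental*), or does either (*fully-dynamic*). Moving from committee $W$ to $W'$ counts as $|W'\setminus W|$ changes, and *amortized* bounds concern the average per step.

## 3. Lower Bounds for Solid Coalitions

Fix integers $t\ge2$ and $H\ge0$. Take $t^2$ complete $(t+1)$-ary trees of height $H$. Their $M=t^2(t+1)^H$ leaves are candidates. Let $S_v$ be the set of leaves below a node $v$, and regard each node as its own ancestor. For each leaf $u$, fix a ranking $\succ_u$ of the leaves in which $S_v$ is a prefix for every ancestor $v$ of $u$. Create $t-1$ voters with this ranking.

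A *trigger* for a tuple $(u_1,\dots,u_t)$ of leaves is a new candidate $a$ with $t$ new voters. The $j$-th of them ranks $a$ first and then follows $\succ_{u_j}$. Every voter ranks all triggers other than her own last. Triggers of this kind, aimed at single candidates, appear in the proof of Dong and Peters. The trees are the new ingredient.

With $\alpha$ triggers, we set $k=M(t-1)/t+\alpha$, so that $n/k=t$. Every PSC committee therefore consists of all triggers and exactly $M(t-1)/t$ leaves.

*Example* 1. The choice of the initial committee matters. Let $H=0$ and $\alpha=1$, so $k=t^2-t+1$. STV with the Hare quota and fixed tie-breaking elects the trigger and discards its voters. It then leaves out $t$ leaves, which do not depend on the trigger's tuple. If the tuple consists of these leaves, all of them must be elected once the trigger withdraws. Thus STV can need $\Omega(\sqrt k)$ replacements.

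Now fix any PSC committee $W$. For a node $v$ of height $h$, the voters created for $S_v$ amount to $w_v=(t-1)(t+1)^h/t$ quotas. The number $w_v+1/t$ is an integer and is at most $|S_v|$. Hence PSC gives $|W\cap S_v|\ge w_v+1/t-1$. Call $v$ *short* if equality holds, and call a leaf *exposed* if it has a short ancestor.

Suppose that a trigger $a$ withdraws and that its tuple contains a leaf below a short node $v$. Then $S_v$ gains a solid voter, so its demand exceeds $|W\cap S_v|$. Consequently,
$$\operatorname{rep}(W,a)\ \ge\ \text{the number of trees containing an exposed leaf of the tuple of }a.\tag{2}$$
A committee could try to limit exposure by placing short nodes below one another. The next lemma shows that this helps little.

**Lemma 3.1.** *For every PSC committee, the fraction $\varphi$ of exposed leaves is at least $\frac{H+1}{t+H+2}$.*

*Proof.* Call a short node *topmost* if it has no other short ancestor, and let $s_g$ be the number of topmost short nodes of height $g$. Then $\varphi M=\sum_g s_g(t+1)^g$.

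Fix $h\in\{0,\dots,H\}$. The leaves are partitioned by the sets $S_v$ of two kinds of nodes: topmost short nodes of height at least $h$, and nodes of height $h$ without a short ancestor. The second kind covers all unexposed leaves, so there are at least $(1-\varphi)M/(t+1)^h$ such nodes.

Over this partition, the differences $|W\cap S_v|-w_v$ sum to zero. Each is at least $-1$ for the first kind and at least $1/t$ for the second. Therefore
$$(t+1)^h\sum_{g\ge h}s_g\ \ge\ \frac{(1-\varphi)M}{t}.$$
Sum over $h$ and use $\sum_{h\le g}(t+1)^h\le(t+1)^{g+1}/t$. This gives $(t+1)\varphi\ge(H+1)(1-\varphi)$, which rearranges to the claim. $\square$

**Theorem 3.2.** $\operatorname{Det}(k)=\Omega(\log k/\log\log\log k)$ *and* $\operatorname{Rand}(k)=\Omega(\log k/\log\log k)$.

*Proof.* Lemma 3.1 and (2) hold for every collection of triggers. Each construction below thus extends to all larger $k$ by adding arbitrary triggers.

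For the first bound, let $t$ be large and $H=\lfloor t/\ln t\rfloor$. Then $\ln M=O(t)$, and Lemma 3.1 gives $\varphi\ge1/(2\ln t)$. Fix a set $Z$ of at least $M/(2\ln t)$ leaves, and draw $t$ leaves independently and uniformly. Any $t-1$ trees contain less than a $1/t$ fraction of the leaves. So the drawn leaves all lie in $Z$ and in distinct trees with probability at least
$$\Big(\frac1{2\ln t}-\frac1t\Big)^t\ge(4\ln t)^{-t}.$$
Draw $\alpha=\lceil M(4\ln t)^t\rceil$ tuples independently. The probability that none has this property for $Z$ is at most $e^{-M}$. There are at most $2^M$ sets $Z$, so some choice of tuples works for all of them.

Use these tuples as triggers. By (2), every PSC committee $W$ has a trigger $a$ with $\operatorname{rep}(W,a)\ge t$. The target size is $\exp(O(t\ln\ln t))$, so a given large $k$ allows $t=\Omega(\log k/\log\log\log k)$.

For the second bound, let $H=t$, so that $\varphi\ge1/2$. Partition the leaves into $M/t$ tuples, each meeting $t$ distinct trees, and create one trigger per tuple. By (2), the average of $\operatorname{rep}(W,a)$ over these triggers is at least $t/2$ for every PSC committee $W$. For every lottery, some fixed trigger therefore has expected cost at least $t/2$. The target size is $t^2(t+1)^t$, which allows $t=\Omega(\log k/\log\log k)$. $\square$

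**Corollary 3.3.** *Every deterministic fully-dynamic PSC algorithm makes $\Omega(\log k/\log\log\log k)$ amortized changes on some arbitrarily long sequences. Every randomized one makes $\Omega(\log k/\log\log k)$ in expectation on some arbitrarily long sequences fixed in advance.*

*Proof.* Repeatedly delete a trigger and add it back. Against a deterministic algorithm, use the first instance and delete a trigger of cost at least $t$. Against a randomized algorithm, use the second instance and draw each deletion independently and uniformly from its $M/t$ designated triggers. Each deletion costs at least $t/2$ in expectation, and averaging yields a fixed sequence. $\square$

## 4. Matching Upper Bounds

We first reduce repairing a committee to adding candidates. The following lemma is a version of the counting argument behind Theorem 3.1 of Dong and Peters (2025).

**Lemma 4.1.** *Every set $Y$ of at least $k$ candidates that satisfies PSC on $C\setminus\{c\}$ contains a PSC committee on $C\setminus\{c\}$.*

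*Proof.* Suppose that no member of $Y$ can be removed without violating PSC. Then $Y$ is covered by sets $S$ with $|Y\cap S|=d_c(S)$. By (1), the inclusion-maximal such sets have total demand at most $k$, so $|Y|\le k$. We can thus remove members until $k$ remain. $\square$

**Counts** We describe STV through payments. In a *count*, voters have budgets and all candidates have the same price. A remaining candidate is *full* if it has received the price, and *open* otherwise. While a voter has money and an open candidate remains, the first such voter pays as much as possible, up to the price, to her favorite open candidate. Once spending stops, some open candidates may be eliminated. Their payments are refunded and spending resumes. Full candidates stay full, so every count has two properties.

- **P1.** Payments to a candidate never decrease before its elimination.
- **P2.** If spending has stopped and $b$ is open, then every voter has spent her whole budget, and only on remaining candidates that she ranks at least as high as $b$.

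In our main count, the price is $1$ and each budget is $k/n$. The *deficit* $\varepsilon_b$ of an open candidate $b$ is the amount it still lacks. Candidates with large deficits turn out to be cheap to eliminate. When all deficits are small, we eliminate a random batch. The next lemma provides a batch that removes almost all excess candidates while taking few from any one coalition.

For its statement, consider voters with weights $y_i\ge0$ and rankings of a set $B$. Let $V_b$ be the set of voters whose favorite is $b$, and suppose that $y(V_b)=1-\varepsilon_b$. For nonempty $S\subseteq B$ and $c\in(B\setminus S)\cup\{\bot\}$, let $G(S,c)$ be the set of voters whose favorite lies in $S$ and whose ranking of $B\setminus\{c\}$ has prefix $S$. Put
$$\sigma(S,c)=|S|-y(G(S,c))=\varepsilon(S)+\sum_{b\in S}y\big(V_b\setminus G(S,c)\big).\tag{3}$$

**Lemma 4.2.** *Let $\xi>0$ be smaller than a suitable absolute constant, and let $\eta=\xi^9$. Suppose that $0<\varepsilon_b\le\eta$ for all $b\in B$ and that $D=\varepsilon(B)$ is an integer. Then there is a random set $R\subseteq B$ such that*

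*(a) $|R|\le D$ always, and $\mathbb E[D-|R|]\le\sqrt\xi\,D$;*

*(b) $\Pr[A\subseteq R]\le\prod_{b\in A}\varepsilon_b$ for all $A\subseteq B$;*

*(c) in every outcome, $|R\cap S|\le j$ whenever $j\ge1$ is an integer and $\sigma(S,c)\le j+\eta$.*

The proof is in Appendix A.

**The Batched Count** Let $k$ be large, $\xi=1/\lfloor(\ln k)^{1/18}\rfloor$, and $\eta=\xi^9$. Start the main count on $C$. Write $W$ for the set of remaining candidates and $B\subseteq W$ for the open ones. While $|W|>k$, all money is spent, so $\varepsilon(B)=|W|-k$. Repeat the following until $|W|=k$, letting voters spend after each step.

1. If some open candidate has deficit greater than $\eta$, eliminate the first such candidate.
2. Otherwise, eliminate a *batch* $R$ drawn according to Lemma 4.2. Here, rankings are restricted to $B$, and $y_i$ is the payment of voter $i$ to her favorite open candidate.

By P2, a voter pays no other open candidate. Hence $y(V_b)=1-\varepsilon_b$, as the lemma requires.

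To analyze the rule, we track the *margin* $|W\cap S|-d_c(S)$ of each pair $(S,c)$, where $c\in C\cup\{\bot\}$ and $\emptyset\ne S\subseteq C\setminus\{c\}$. All margins are initially nonnegative.

**Lemma 4.3.** *No margin falls below $-1$, and margins with $c=\bot$ stay nonnegative. Suppose that a step lowers the margin of $(S,c)$ to $-1$. Then, just before this step, one of the following holds:*

*(i) the voters in $N_c(S)$ pay more than $\eta$ to $c$;*

*(ii) the step is a batch, the margin is $0$, and the voters in $N_c(S)$ pay at least $1-\eta$ to each member of $W\cap S$.*

*Proof.* A step can change the margin only if $S\cap B\neq\emptyset$. Let $j$ be the margin before such a step. Let $x_b$ and $p\le1$ be the total payments of $N_c(S)$ to $b$ and to $c$, where $p=0$ if $c\notin W$. By P2, these voters spend their whole budgets within $S\cup\{c\}$. Their budgets total at least $d_c(S)$, so
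$$0<\varepsilon(S\cap B)\le\sum_{b\in W\cap S}(1-x_b)\le j+p.\tag{4}$$
In particular $j\ge0$, and $j\ge1$ if $c=\bot$.

If the step is a batch, let $c'=c$ if $c\in B$ and $c'=\bot$ otherwise. Every voter of $N_c(S)$ who pays a member of $S\cap B$ belongs to $G(S\cap B,c')$. Thus (4) gives $\sigma(S\cap B,c')\le j+p$. By Lemma 4.2(c), the batch removes at most $j+1$ members of $S$, and at most $j$ if $j\ge1$ and $p\le\eta$. The same two bounds are trivial for a single elimination. This proves the first sentence of the lemma.

Finally, suppose that the margin falls to $-1$ and $p\le\eta$. Then $j=0$, and (4) gives $1-x_b\le\eta$ for all $b\in W\cap S$. No member of $S$ has deficit greater than $\eta$, so the step is a batch. $\square$

**Theorem 4.4.** *For every instance with sufficiently large $k$, the batched count returns a PSC committee $W$ such that*

1. *$\mathbb E[\operatorname{rep}(W,c)]=O(\log k/\log\log k)$ for every fixed $c\in C$;*
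2. *with probability at least $1/2$, $\max_{c\in C}\operatorname{rep}(W,c)=O(\log k/\log\log\log k)$.*

*The implied constants are absolute.*

*Proof.* Let $\Lambda=\lceil2\ln(4k)/\ln(1/\xi)\rceil=\Theta(\log k/\log\log k)$.

**Claim 1:** There are more than $\Lambda$ batches with probability at most $1/4$, and the expected number of batches is at most $\Lambda+1$.

At the first batch, every remaining candidate holds at least $1-\eta$, so $|W|\le2k$. Let $D_h$ be the value of $|W|-k$ after batch $h$, or $0$ if there is no such batch. Lemma 4.2(a) gives $\mathbb E[D_h]\le k\xi^{h/2}$. A further batch requires $D_h\ge1$, so it occurs with probability at most $k\xi^{h/2}$. This is at most $1/4$ for $h=\Lambda$, and its sum over $h\ge\Lambda$ is at most $1$. This proves Claim 1.

The count thus ends almost surely, and by Lemma 4.3 its output $W$ satisfies PSC. For $c\in C$, call $S$ *violated* if the final margin of $(S,c)$ is $-1$. Let $v_c$ be the number of inclusion-minimal violated sets.

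**Claim 2:** $\operatorname{rep}(W,c)\le\max(1,v_c)$.

Add to $W\setminus\{c\}$ one unelected member of each minimal violated set. Every violated set lacks exactly one seat and contains a minimal one, so the result satisfies PSC on $C\setminus\{c\}$. If it has $k-1$ members, add any further candidate. Otherwise, apply Lemma 4.1. This proves Claim 2.

Let $R_h$ be the $h$-th batch. Let $U_{c,h}$ be the union of the sets $S\cap B$ over all pairs $(S,c)$ of margin $0$, evaluated just before that batch. Both sets are empty if there is no such batch.

**Claim 3:** We have $\varepsilon(U_{c,h})\le1$, and $U_{c,h}=\emptyset$ if $c$ was eliminated before batch $h$. Moreover,
$$v_c\le\frac1\eta+\sum_h|R_h\cap U_{c,h}|.$$

For a pair of margin $0$, inequality (4) bounds $\varepsilon(S\cap B)$ by the payment of $N_c(S)$ to $c$. Sum over the inclusion-maximal such $S$ and use (1). This bounds $\varepsilon(U_{c,h})$ by the current total payment to $c$, which gives the first two statements.

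By (1), the minimal violated sets also have disjoint voter groups. Classify these sets by the case of Lemma 4.3 in which they became violated. By P1, at most $1/\eta$ of them fall under case (i). A set $S$ under case (ii) lost some $b\in R_h\cap U_{c,h}$ to which $N_c(S)$ paid more than $1/2$. Disjoint groups cannot both do so, so these sets are matched to distinct candidates. This proves Claim 3.

By Lemma 4.2(b), each batch contributes at most $1$ to the sum in Claim 3 in conditional expectation. Hence $\mathbb E[v_c]\le\sqrt{\ln k}+\Lambda+1$, which proves the first part of the theorem.

For the second part, let $s>0$. Conditioned on everything before batch $h$, Lemma 4.2(b) gives
$$\mathbb E\big[(1+s)^{|R_h\cap U_{c,h}|}\big]=\sum_{A\subseteq U_{c,h}}s^{|A|}\Pr[A\subseteq R_h]\le\prod_{b\in U_{c,h}}(1+s\varepsilon_b)\le e^s.$$
Put $\tau=4\ln k/\ln\ln\ln k$ and $1+s=\tau/\Lambda$. Since $\ln(\tau/(e\Lambda))=(1-o(1))\ln\ln\ln k$, Markov's inequality yields, for large $k$,
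$$\Pr\Big[\sum_{h\le\Lambda}|R_h\cap U_{c,h}|\ge\tau\Big]\le\frac{e^{s\Lambda}}{(1+s)^\tau}\le\Big(\frac{e\Lambda}\tau\Big)^\tau\le k^{-2}.$$
The count is deterministic before its first batch. By Claim 3, only the at most $2k$ candidates remaining at that time can have a nonzero sum. So with probability at least $3/4-2/k\ge1/2$, we have $v_c\le\sqrt{\ln k}+\tau$ for all $c\in C$. $\square$

Theorems 3.2 and 4.4 together give our main result.

**Corollary 4.5.** $\operatorname{Det}(k)=\Theta\Big(\dfrac{\log k}{\log\log\log k}\Big)$ *and* $\operatorname{Rand}(k)=\Theta\Big(\dfrac{\log k}{\log\log k}\Big)$.

## 5. Rank Justified Representation

A committee satisfies *rank-JR* (Brill and Peters, 2023) if the following holds for every $r$: whenever at least $n/k$ voters have a common candidate among their top $r$, one of them has a committee member among her top $r$. Ranks refer to the currently available candidates.

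For this axiom, the trivial bound of $k$ changes per step is optimal up to a constant. Our blocks adapt those in the proof of Theorem 3.3 of Dong and Peters (2025). We control all blocks with only eight candidates at a time, in a way that can be repeated indefinitely.

**Theorem 5.1.** *For all $k\ge11$ and $T\ge2$, there is a sequence of $8(T-1)$ arrivals along which every sequence of rank-JR committees makes more than $(k-8)/8$ changes per step on average. The same holds for withdrawals.*

*Proof.* Let $m=k-8$, $s=8^T/4$, and $q=sm/2$. There are candidates $a_{\rho,v}$ for $\rho\in[T]$ and $v\in[8]$, and a candidate $\bar c$. For each block $j\in[m]$, there are two further sets of candidates: a set $E_j$ of size $T+1$ containing $z_j$, and a set $F_j$ of size $T+2$ containing $b_j$. Block $j$ has the following voters, whose rankings are completed arbitrarily.

| Voters | Ranking begins with |
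|---|---|
| one *control* voter for each $u\in[8]^T$ | $a_{T,u_T}\succ\dots\succ a_{1,u_1}\succ z_j\succ E_j\setminus\{z_j\}$ |
| $q-s$ *ordinary* voters | $E_j\succ b_j$ |
| $s$ *special* voters | $F_j\succ\bar c$ |

Thus $n=m(4s+q)=kq$. Initially, only the $a_{\rho,v}$ with $\rho\ge2$ are missing, and they arrive in lexicographic order. Let $E=\bigcup_jE_j$.

At all times, the $q$ ordinary and special voters of block $j$ have $b_j$ among their top $T+2$. Every rank-JR committee $W$ therefore meets each $E_j\cup F_j$.

**Claim 1:** Initially, and just after any $a_{\rho,8}$ arrives, $|W\cap E|<m/2$.

Each of the eight latest $a$-candidates is ranked first by $m8^{T-1}=q$ voters and must be elected. So $W$ has exactly one member in each $E_j\cup F_j$, and $\bar c\notin W$. Suppose that at least $m/2$ blocks have their member in $E_j$. Their special voters number at least $q$ and have $\bar c$, but no committee member, among their top $T+3$. This violates rank-JR.

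**Claim 2:** Just after any $a_{\rho,4}$ arrives, $|W\cap E|\ge m$.

The candidates $a_{\rho,1},\dots,a_{\rho,4}$ must be elected, which leaves room for at most four earlier $a$-candidates. In each block, $2s$ control voters have $u_\rho>4$. Each earlier $a$-candidate is among the top $T+1$ of one eighth of them. So at least $s$ of them have no elected $a$-candidate among their top $T+1$. Together with the ordinary voters, they form a group of at least $q$ voters with $z_j$ among their top $T+1$. Rank-JR therefore forces $W\cap E_j\ne\emptyset$ for every $j$.

The situations of the two claims alternate every four steps, and each alternation costs more than $m/2$ changes. Reversing the sequence gives the statement for withdrawals. $\square$

## 6. Conclusion and Open Questions

Table 1 summarizes our bounds. A well-chosen PSC committee absorbs any one withdrawal with $o(\log k)$ replacements, while the STV committee may need $\Omega(\sqrt k)$.

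| Problem | Dong and Peters (2025) | This paper |
|---|---|---|
| PSC, one withdrawal, best committee | $\Omega(\log\log k)$; their instance gives $\Omega(\log k/\log\log k)$ | $\Theta(\log k/\log\log\log k)$ |
| PSC, one fixed withdrawal, best lottery | not studied | $\Theta(\log k/\log\log k)$ |
| Rank-JR, amortized, incremental or decremental | $\Omega(\sqrt k)$ | $\Theta(k)$ |

*Table 1.* Worst-case numbers of replacements.

The repaired committee of Theorem 4.4 need not be prepared for a second withdrawal. For long sequences under PSC, we therefore prove only the lower bounds of Corollary 3.3.

**Open Question 1.** *Can a decremental or fully-dynamic PSC algorithm make $O(\log k/\log\log\log k)$ changes in every step?*

## References

- H. Aziz, Y. Guo, and P. Lederer. Veto proportionality in multiwinner voting with ranked preferences. arXiv:2611.19353, 2026.
- M. Brill and J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. EC, 2023.
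- C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.
- A. Czumaj and B. Vöcking. Tight bounds for worst-case equilibria. *ACM Transactions on Algorithms*, 2007.
- C. Dong and J. Peters. Maintaining proportional committees with dynamic candidate sets. ICML, 2025.
- C. Dong and J. Peters. All's fair that ends fair? Reconfiguring proportional committees with ordinal preferences. arXiv:2612.13647, 2026.
- M. Dummett. *Voting Procedures*. Oxford University Press, 1984.
- E. Micha and F. E. Kizilkaya. Proportional representation for almost-solid coalitions and the proportional veto core for rankings. arXiv:2611.25677, 2026.
- Oh and Peters. Work on resignations in approval-based committee elections, 2026; as cited by Dong and Peters (2026).
- J. Peters. Candidate monotonicity and proportionality for lotteries and non-resolute rules. arXiv:2410.10095, 2024.
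- A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. FOCS, 2001.

## A. Missing Proof for Section 4

A family of sets is *laminar* if any two members are nested or disjoint. We use the following known fact, which is dependent rounding (Srinivasan, 2001) in a laminar matroid (Chekuri, Vondrák, and Zenklusen, 2010).

**Fact A.1.** *Let $z\in[0,1]^B$ and let $\mathcal L$ be a laminar family on $B$. There is a random set $R_0\subseteq B$ with $\Pr[b\in R_0]=z_b$ for all $b$, with $\Pr[A\subseteq R_0]\le\prod_{b\in A}z_b$ for all $A\subseteq B$, and with $|R_0\cap L|\le\lceil z(L)\rceil$ for all $L\in\mathcal L$ in every outcome.*

*Proof of Lemma 4.2.* Let $J=\xi^{-3}$. Call a pair $(S,c)$ *regular* if $\varepsilon(S)\ge\xi$ and $\sigma(S,c)\le J$. We first set aside a few candidates so that a laminar family captures all regular pairs. We then round along this family and repair the remaining pairs with a second count.

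Throughout, we use that each voter in $G(S,c)$ has $S$ or $S\cup\{c\}$ as a prefix, where $S\cup\{\bot\}$ means $S$.

**Claim 1:** There are a set $X\subseteq B$ with $\varepsilon(X)\le128\xi D$ and a laminar family $\mathcal L$ containing $B$ with the following property. For every regular pair $(S,c)$, some $L\in\mathcal L$ satisfies $S\setminus X\subseteq L$ and $\varepsilon(L)\le\varepsilon(S)+\xi/2$.

Give each voter $i\in V_b$ the measure $\mu_i=y_i\varepsilon_b/(1-\varepsilon_b)\le2\eta y_i$. Then $\mu(V_b)=\varepsilon_b$, and the total measure is $D$. For a regular pair, (3) gives
$$\mu(G(S,c))\ge\varepsilon(S)-2\eta J\ge\xi/2.$$
We can therefore fix $P(S,c)\in\{S,S\cup\{c\}\}$ that is a prefix for voters of measure at least $\xi/4$. Incomparable prefixes belong to disjoint sets of voters. So any family of pairwise incomparable sets $P(S,c)$ has at most $4D/\xi$ members.

For each positive multiple $g\le J+1$ of $\xi/4$, consider the inclusion-maximal sets among those $P(S,c)$ with $\varepsilon(P(S,c))\le g$. For each of them, *select* one regular pair that gives rise to it. There are at most $8\xi^{-4}$ values of $g$, so at most $32\xi^{-5}D$ pairs are selected.

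For each selected pair $(S,c)$, put into $X$ the candidate $c$, unless $c=\bot$, and every $b\in S$ with $y(V_b\setminus G(S,c))\ge1/3$. By (3), these are at most $3J+1\le4J$ candidates. Hence
$$\varepsilon(X)\le32\xi^{-5}D\cdot4J\eta=128\xi D.$$

Let $\mathcal L$ consist of $B$ and the sets $S\setminus X$ for all selected pairs $(S,c)$. To see that $\mathcal L$ is laminar, suppose that $b\in(S\cap S')\setminus X$ for selected pairs $(S,c)$ and $(S',c')$. Since $y(V_b)>2/3$, some voter lies in both $G(S,c)$ and $G(S',c')$. Both $S\setminus X$ and $S'\setminus X$ are prefixes of her ranking of $B\setminus X$, so they are nested.

Finally, let $(S,c)$ be regular, and round $\varepsilon(P(S,c))$ up to a multiple $g$ of $\xi/4$. Then
$$g\le\varepsilon(S)+\eta+\xi/4\le\varepsilon(S)+\xi/2\le J+1.$$
So $P(S,c)\subseteq P(S',c')$ for a pair $(S',c')$ selected for $g$. The set $L=S'\setminus X=P(S',c')\setminus X$ contains $S\setminus X$ and has $\varepsilon(L)\le g$. This proves Claim 1.

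Put $z_b=0$ for $b\in X$ and $z_b=(1-\xi)\varepsilon_b$ otherwise, and draw $R_0$ by Fact A.1. Since $B\in\mathcal L$ and $D$ is an integer,
$$|R_0|\le D\qquad\text{and}\qquad\mathbb E|R_0|\ge(1-129\xi)D.\tag{5}$$

**Claim 2:** $R_0$ satisfies (c) for all regular pairs.

Let $\sigma(S,c)\le j+\eta$ with $j\ge1$, and take $L$ from Claim 1. Since $\varepsilon(S)\le\sigma(S,c)$, we have $z(L)\le(1-\xi)(j+\xi)\le j$. As $R_0$ avoids $X$, it follows that $|R_0\cap S|\le|R_0\cap L|\le j$. This proves Claim 2.

Call a set $Q$ *crowded* if
$$\big(\varepsilon(Q)\le2\xi\ \text{ and }\ |R_0\cap Q|\ge2\big)\qquad\text{or}\qquad|R_0\cap Q|\ge\max(J,\varepsilon(Q)).$$
A voter is *unlucky* if her favorite lies in $R_0$ and one of her prefixes is crowded.

**Claim 3:** The expected total weight of unlucky voters is at most $3\xi D$.

Fix $i\in V_b$, and let $Q_r$ be her longest prefix with $\varepsilon(Q_r)\le r$. If she is unlucky through the first condition, then $R_0$ contains $b$ and another member of $Q_{2\xi}$. By Fact A.1, this has probability at most $2\xi\varepsilon_b$.

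If she is unlucky through the second condition, then $b\in R_0$ and $|R_0\cap Q_r|\ge r$ for some integer $r\ge J$. For a fixed $r$, expanding the power over subsets and applying Fact A.1 gives
$$\mathbb E\Big[\mathbf 1_{b\in R_0}\,(1+\xi)^{|R_0\cap(Q_r\setminus\{b\})|}\Big]\le z_b\prod_{b'\in Q_r\setminus\{b\}}(1+\xi z_{b'})\le\varepsilon_b\,e^{\xi(1-\xi)r}.$$
By Markov's inequality and $\ln(1+\xi)\ge\xi-\xi^2/2$, the event for this $r$ has probability at most
$$\varepsilon_b\,e^{\xi(1-\xi)r}(1+\xi)^{-(r-1)}\le2\varepsilon_b\,e^{-\xi^2r/2}.$$
The sum over $r\ge J$ is $O(\xi^{-2}e^{-1/(2\xi)})\,\varepsilon_b$, which is at most $\xi\varepsilon_b$ for small $\xi$. So $i$ is unlucky with probability at most $3\xi\varepsilon_b$. Since $y(V_b)\le1$, summing over all voters proves Claim 3.

Now run a second count on the candidate set $R_0$, with price $1/3$. Only unlucky voters take part, with budgets $y_i$. Eliminate open candidates one at a time until all remaining candidates are full. Let $R_1$ be the set of remaining candidates, and define
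$$R=R_0\setminus R_1.$$
Property (b) holds because $R\subseteq R_0$. Claim 3 gives $\mathbb E|R_1|\le9\xi D$. Together with (5), this yields $|R|\le D$ and $\mathbb E[D-|R|]\le138\xi D\le\sqrt\xi\,D$, which is (a).

It remains to prove (c). Suppose that $\sigma(S,c)\le j+\eta$ with $j\ge1$, and that $|R_0\cap S|=j+\Delta$ with $\Delta\ge1$. We must show that $|R_1\cap S|\ge\Delta$.

By Claim 2, the pair is not regular. It follows that both sets $Q\in\{S,S\cup\{c\}\}$ are crowded. Indeed, if $\varepsilon(S)<\xi$, they meet the first condition. Otherwise $\sigma(S,c)>J$, and
$$|R_0\cap Q|\ge j+1\ge\sigma(S,c)+\eta\ge\max(J,\varepsilon(Q)).$$
Let $G_0$ be the set of voters in $G(S,c)$ whose favorite lies in $R_0$. All of them are therefore unlucky, and
$$y(G_0)\ge y(G(S,c))-|S\setminus R_0|\ge(|S|-j-\eta)-(|S|-j-\Delta)=\Delta-\eta.$$

Assume that $|R_1\cap S|<\Delta$. Then the second count eliminates some member of $S$. Just before the last such elimination, at most $\Delta$ members of $S$ remain, and one of them is open. By P2, the voters in $G_0$ have spent their whole budgets on these candidates and on $c$. Hence $\Delta-\eta\le(\Delta+1)/3$, which is impossible for $\Delta\ge1$ and $\eta<1/3$. $\square$
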